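# PROXIMAL NORMALS BY RESCALING: A SHORT PROOF OF THE THEOREM OF BORWEIN AND STROJWAS

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** The proximal normal formula recovers the Clarke normal cone of a closed set from its nearest points. It is due to Clarke [**6**] in finite dimensions. Borwein and Strojwas [**5**, Theorem 3.1] extended it to reflexive Banach spaces whose norm is Kadec and Fréchet differentiable. Their theorem also gives a Fréchet normal formula and three descriptions of the Clarke tangent cone as a limit inferior. We give a short proof of the whole theorem under the same hypotheses.

The difficulty is to separate a direction which is not tangent by exact proximal normals at nearby points. The argument in [**5**] starts from Treiman's characterization of the tangent cone [**12**]. It builds a sequence of equivalent norms, proves that they remain smooth and Kadec, applies Lau's nearest point theorem [**8**] to each of them, and converts the resulting normals back to the given norm.

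Several other approaches followed. Loewen [**9**] gave a simpler proof in Hilbert space. Borwein and Giles [**3**], whose work is the closest to ours after [**5**], obtained the proximal normal formula for reflexive spaces with a smooth Kadec norm in a study of the Clarke subdifferential of the distance function. The Fréchet normal formula now belongs to the subdifferential theory founded on variational principles and mean value theorems; see Borwein and Preiss [**4**], Zagrodny [**13**], and Mordukhovich and Shao [**10**].

Our proof rescales the set and leaves the norm alone. We project the direction, slightly perturbed, onto a union of homothetic copies of the set. Minimality within one copy gives a proximal normal, and minimality with respect to the scale shows that this normal separates the direction. Thus one nearest point, in the given space and the given norm, does all the work. No renorming, characterization theorem for the tangent cone, subdifferential calculus or representation of the Clarke subdifferential is needed.

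This argument, which we have not seen elsewhere, is the proof of Lemma 1 in Section 3. Sections 1 and 2 contain known facts, namely the easy inclusions and Lau's theorem. We prove these too, so that the main theorem depends only on textbook functional analysis.

**1. Preliminaries.** Unless otherwise stated, $E$ is a real reflexive Banach space whose norm is Kadec and Fréchet differentiable away from zero. We use the Kadec property in the following form: if $w_n\to w$ weakly and $\|w_n\|\to\|w\|$, then $w_n\to w$ in norm. The derivative of the norm at $w\ne0$ is denoted by $J(w)$. It is the unique functional with

$$\|J(w)\|=1,\qquad (J(w),w)=\|w\|,$$

and $J(\lambda w)=J(w)$ for $\lambda>0$. For a cone $A$ in $E$ or $E^*$, the polar $A^\circ$ consists of the elements of the other space which are nonpositive on $A$.

Let $C\subset E$ be closed, let $x\in C$, and write $d_C(u):=\inf_{c\in C}\|u-c\|$.

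*Definition* 1.1. If $u\notin C$ and $\|u-x\|=d_C(u)$, the positive multiples of $u-x$ are *proximal normal vectors* to $C$ at $x$, and the positive multiples of $J(u-x)$ are *proximal normal functionals*. The set of all these functionals, together with $0$, is denoted by $\mathrm{PN}_C(x)$.

Four tangent cones will occur:

1) *the Clarke tangent cone* $T_C(x)$, consisting of those $y$ for which $t^{-1}d_C(x'+ty)\to0$ as $x'\to x$ in $C$ and $t\downarrow0$; its polar is *the Clarke normal cone* $N_C(x)$;

2) *the weak contingent cone* $WK_C(x)$, consisting of the weak limits of sequences $t_k^{-1}(c_k-x)$ with $c_k\in C$ and $t_k\downarrow0$;

3) *the weak pseudocontingent cone* $WP_C(x):=\overline{\mathrm{co}}\,WK_C(x)$;

4) *the Bony tangent cone* $B_C(x)$, consisting of those $y$ for which $\|n-ty\|\ge\|n\|$ for all $t>0$ and all proximal normal vectors $n$ to $C$ at $x$.

All limits $x'\to x$ are taken within $C$, with $x'=x$ allowed. For cones $A(x')\subset E$, the set $\liminf_{x'\to x}A(x')$ consists of those $y$ whose distance from $A(x')$ tends to zero. For cones $M(x')\subset E^*$, the set $w^*\limsup_{x'\to x}M(x')$ consists of the weak star limits of bounded sequences $y_n^*\in M(x_n)$ with $x_n\to x$. We always have

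$$\liminf_{x'\to x}A(x')\subset\Big(w^*\limsup_{x'\to x}A^\circ(x')\Big)^\circ. \tag{1.1}$$

Indeed, let $y$ belong to the left side, let $x_n\to x$, and let $y_n^*\in A^\circ(x_n)$ be bounded with weak star limit $y^*$. Choose $y_n\in A(x_n)$ with $y_n\to y$. Then $(y^*,y)=\lim(y_n^*,y_n)\le0$.

The next two propositions go back to Penot [**11**]; see also [**5**].

PROPOSITION 1.1. $WK_C(x)\subset WP_C(x)\subset B_C(x)=\mathrm{PN}_C^\circ(x)$.

*Proof.* For $n\neq0$, the convex function $t\mapsto\|n-ty\|$ has derivative $-(J(n),y)$ at $0$. Hence $\|n-ty\|\ge\|n\|$ for all $t>0$ if and only if $(J(n),y)\le0$. This proves the equality and shows that $B_C(x)$ is closed and convex.

It remains to show that $WK_C(x)\subset\mathrm{PN}_C^\circ(x)$. Let $y_k:=t_k^{-1}(c_k-x)$ tend weakly to $y$, with $c_k\in C$ and $t_k\downarrow0$, and let $u$ be as in Definition 1.1. Since $y_k$ is bounded, Fréchet differentiability gives

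$$0\le\|u-c_k\|-\|u-x\|=-t_k(J(u-x),y_k)+o(t_k).$$

Therefore $(J(u-x),y)\le0$. ∎

PROPOSITION 1.2. $T_C(x)\subset\liminf_{x'\to x}WK_C(x')$.

*Proof.* Let $y\in T_C(x)$ and $\epsilon>0$. For each $x'\in C$ close enough to $x$ there are $t_k\downarrow0$ and $c_k\in C$ such that all the points $t_k^{-1}(c_k-x')$ lie in the closed ball of radius $\epsilon$ about $y$. This ball is weakly sequentially compact, so it meets $WK_C(x')$. ∎

**2. Nearest points of closed sets.** The reader who knows Lau's theorem may pass to Section 3. The first half of the proof below is the iteration of Borwein and Preiss [**4**]. The second half follows Borwein and Fitzpatrick [**1**]; see also the survey [**2**].

THEOREM 2.1 (Lau). *Let $E$ be reflexive with a Kadec and Fréchet differentiable norm, and let $D\subset E$ be closed and nonempty. For any $y\in E$ and $\delta>0$, some $u$ with $\|u-y\|<\delta$ has a nearest point in $D$.*

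*Proof.* Take $K$ with $K\delta^2>d_D(y)+2$ and put $g_0:=d_D+K\|\cdot-y\|^2$. Given $g_n$, let $m_n:=\inf g_n$, choose $u_n$ with $g_n(u_n)\le m_n+8^{-n}$, and put

$$g_{n+1}:=g_n+2^{-n}\|\cdot-u_n\|^2.$$

Since $g_{n+1}(u_n)=g_n(u_n)$, we have $m_n\le m_{n+1}\le m_n+8^{-n}$. So $m_n$ increases to some $m\le d_D(y)+2$, and

$$2^{-n}\|u_{n+1}-u_n\|^2=g_{n+1}(u_{n+1})-g_n(u_{n+1})\le m_{n+1}+8^{-n-1}-m_n\le2\cdot8^{-n}.$$

Hence $u_n$ converges to some $u$. The functions $g_n$ increase to $g:=d_D+\varphi$, where

$$\varphi:=K\|\cdot-y\|^2+\sum_{n\ge0}2^{-n}\|\cdot-u_n\|^2.$$

We have $g\ge m$ everywhere, while $g_k(u)=\lim_n g_k(u_n)\le\lim_n g_n(u_n)=m$ for every $k$. Thus $u$ minimizes $g$, and $K\|u-y\|^2\le m$ gives $\|u-y\|<\delta$.

The function $\varphi$ is Fréchet differentiable, because the series and its termwise derivative converge uniformly on bounded sets. With $u^*:=-\varphi'(u)$ we obtain

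$$d_D(u+h)\ge d_D(u)+(u^*,h)-o(\|h\|), \tag{2.1}$$

and $\|u^*\|\le1$ since $d_D$ is $1$-Lipschitz.

Now take $z_n\in D$ with $\|u-z_n\|\to d_D(u)$. By reflexivity we may assume that $z_n$ has a weak limit $z$. For $0<\tau<1$, (2.1) gives

$$(1-\tau)\|u-z_n\|\ge d_D(u+\tau(z_n-u))\ge d_D(u)+\tau(u^*,z_n-u)-o(\tau),$$

uniformly in $n$, as $z_n$ is bounded. Let $n\to\infty$, cancel $d_D(u)$, divide by $\tau$ and let $\tau\downarrow0$. This yields the first inequality in

$$d_D(u)\le(u^*,u-z)\le\|u-z\|\le\lim\|u-z_n\|=d_D(u).$$

By the Kadec property $z_n\to z$ in norm. So $z$ lies in $D$ and is a nearest point to $u$. ∎

**3. Rescaled sets and the formulas for the tangent and normal cones.** We come to the main step. It is a mean value estimate for $d_C$, in the spirit of [**13**], whose conclusion provides an exact proximal normal.

LEMMA 1. *Let $C$ be a closed subset of a reflexive space $E$ with a Kadec and Fréchet differentiable norm. Suppose that $x\in C$, $y\in E$ and $t,\epsilon>0$ satisfy*

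$$d_C(x+ty)>\epsilon t.$$

*Then there are $c\in C$ and $y^*\in\mathrm{PN}_C(c)$ with*

$$\|y^*\|=1,\qquad (y^*,y)>\epsilon,\qquad \|c-x\|\le2t\|y\|.$$

*Proof.* Choose $\eta\in(0,t)$ so small that $d_C(x+(t-\eta)y)>\epsilon t$. Translating $C$ and $x$, we may assume that $x=\eta y$. The continuous function

$$\rho(s):=s^{-1}d_C(sy)=d_{s^{-1}C}(y),\qquad \eta\le s\le t,$$

then satisfies $\rho(\eta)=0$ and $\rho(t)=\epsilon+4\delta$ for some $\delta>0$. Let $\alpha$ be the last point of $[\eta,t]$ at which $\rho$ equals $\epsilon+2\delta$, and set

$$D:=\bigcup_{\alpha\le s\le t}s^{-1}C.$$

This set is closed, because $C$ is closed and $[\alpha,t]$ is a compact subset of $(0,\infty)$. Moreover

$$d_D(y)=\min_{[\alpha,t]}\rho=\epsilon+2\delta.$$

By Theorem 2.1, some $u$ with $\|u-y\|<\delta$ has a nearest point $z=s^{-1}c$ in $D$, where $c\in C$ and $\alpha\le s\le t$. Then

$$\epsilon+\delta<\|u-z\|<\epsilon+3\delta. \tag{3.1}$$

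Consequently $\rho(s)\le\|y-z\|<\rho(t)$, so $s<t$. Put $y^*:=J(u-z)$.

First we vary $c$. Since $s^{-1}C\subset D$, the point $c$ is a nearest point of $C$ to $su$, and $su\ne c$. Hence

$$y^*=J(su-c)\in\mathrm{PN}_C(c).$$

Next we vary $s$. Since $s<t$, the point $(1-\tau)z$ lies in $D$ for small $\tau>0$, so that $\|u-z+\tau z\|\ge\|u-z\|$. Hence $(y^*,z)\ge0$, and by (3.1)

$$(y^*,y)>(y^*,u)-\delta\ge(y^*,u-z)-\delta=\|u-z\|-\delta>\epsilon.$$

Finally, $c-x=s(z-y)+(s-\eta)y$. Both terms have norm at most $t\|y\|$, because

$$s\|z-y\|\le t\rho(t)=d_C(ty)\le\|ty-x\|\le t\|y\|.\qquad ∎$$

A ball misses $D$ exactly when the truncated cone swept out by its multiples, with factors in $[\alpha,t]$, misses $C$. Supporting $C$ by such a cone is also the idea behind [**12**] and [**5**]. Passing to $D$ turns it into an ordinary nearest point problem, which is why no new norm is needed.

THEOREM 3.1 (Borwein and Strojwas). *Let $E$ be a reflexive Banach space whose norm is Kadec and Fréchet differentiable. For every closed set $C\subset E$ and every $x\in C$,*

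$$T_C(x)=\liminf_{x'\to x}WK_C(x')=\liminf_{x'\to x}WP_C(x')=\liminf_{x'\to x}B_C(x') \tag{3.2}$$

*and*

$$N_C(x)=\overline{\mathrm{co}}\;w^*\limsup_{x'\to x}WK_C^\circ(x')=\overline{\mathrm{co}}\;w^*\limsup_{x'\to x}\mathrm{PN}_C(x'), \tag{3.3}$$

*where $x'\to x$ within $C$ and the closures are taken in norm.*

*Proof.* Write

$$F:=w^*\limsup_{x'\to x}WK_C^\circ(x'),\qquad L:=w^*\limsup_{x'\to x}\mathrm{PN}_C(x').$$

By Proposition 1.1, $\mathrm{PN}_C(x')\subset B_C^\circ(x')\subset WK_C^\circ(x')$. Propositions 1.1 and 1.2 together with (1.1) therefore give

$$T_C(x)\subset\liminf_{x'\to x}WK_C(x')\subset\liminf_{x'\to x}WP_C(x')\subset\liminf_{x'\to x}B_C(x')\subset L^\circ \tag{3.4}$$

and

$$\liminf_{x'\to x}WK_C(x')\subset F^\circ\subset L^\circ. \tag{3.5}$$

Let $y\notin T_C(x)$. By definition there are $\epsilon>0$, $x_n\to x$ in $C$ and $t_n\downarrow0$ with $d_C(x_n+t_ny)>\epsilon t_n$. Lemma 1 provides $c_n\to x$ in $C$ and unit functionals $y_n^*\in\mathrm{PN}_C(c_n)$ with $(y_n^*,y)>\epsilon$. By reflexivity a subsequence of $y_n^*$ has a weak star limit $y^*$. Then $y^*\in L$ and $(y^*,y)\ge\epsilon$, so $y\notin L^\circ$.

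Thus $L^\circ\subset T_C(x)$, and every inclusion in (3.4) and (3.5) is an equality. This proves (3.2) and gives $N_C(x)=F^{\circ\circ}=L^{\circ\circ}$. Since $F$ and $L$ are cones containing $0$ and $E$ is reflexive, the bipolar theorem yields (3.3). ∎

*Remark* 3.1. We put $0$ into $\mathrm{PN}_C(x')$ only so that $L$ is $\{0\}$, rather than empty, at interior points of $C$. At a boundary point $x$ this does not change $L$. Indeed, Lemma 1 with $t=1$ and small $y$ such that $x+y\notin C$ gives nonzero proximal normal functionals at points arbitrarily near $x$, and suitable positive multiples of them tend to $0$.

COROLLARY 3.1 ([**5**, Corollary 3.2]). *The first two equalities in* (3.2) *and the first equality in* (3.3) *hold for closed subsets of any reflexive Banach space.*

*Proof.* The sets in these equalities are the same for all equivalent norms, and every reflexive space has an equivalent norm which is Kadec and Fréchet differentiable [**7**]. ∎

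*Remark* 3.2. The same argument recovers the formula $N_C(x)=\overline{\mathrm{co}}\,L$ in the setting of [**3**], where $E$ is reflexive and its Kadec norm is only Gâteaux differentiable. For this we quote Lau's theorem in its general form: Theorem 2.1 holds for every Kadec norm on a reflexive space [**8**], [**1**]. The proof of Lemma 1 differentiates the norm only along a line, so $L^\circ\subset T_C(x)$ as before. Conversely, if $x'$ is a nearest point of $C$ to $u\notin C$, then

$$d_C(x'+ty)\ge\|u-x'\|-\|u-x'-ty\|=t(J(u-x'),y)+o(t).$$

Given $y\in T_C(x)$ and $\epsilon>0$, it follows that $(y^*,y)\le\epsilon\|y^*\|$ for all $y^*\in\mathrm{PN}_C(x')$ with $x'$ close enough to $x$. Hence $T_C(x)\subset L^\circ$, and the bipolar theorem applies.
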